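\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TX}{\mathrm{T}_X\mathcal{M}}
\newcommand{\RX}{\mathbf{R}_X}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Proximal Newton-Type Subproblems over the Stiefel Manifold:\\ Linear Programming Hardness and a Sharp Regularization Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

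\begin{document}
\maketitle

\begin{abstract}
Proximal methods for minimizing $f+h$ over the Stiefel manifold solve either a convex subproblem containing $h(X+V)$, or a subproblem containing $h(\RX(V))$ for a retraction $\mathbf R$. We study the worst-case complexity of both. For the $\ell_1$ norm, the convex subproblem contains general linear programming, with only a polylogarithmic increase in input size. For the second subproblem, let $\lambda$ be the smallest eigenvalue of its quadratic term and let $L_h$ be the Lipschitz constant of $h$. We prove that the second derivative of the polar retraction has norm at most one on the whole tangent space. Hence, for this retraction and any convex Lipschitz $h$, the subproblem is convex when $\lambda\ge L_h$. When $\lambda\ge\theta L_h$ for a fixed $\theta>1$, it reduces to $O(\log(1/\epsilon))$ subproblems of the first kind. For every fixed $\theta<1$, its global solution under $\lambda\ge\theta L_h$ is strongly NP-hard. This holds for the $\ell_1$ norm, a scalar quadratic term, and any retraction satisfying the two standard bounds with dimension-free constants.
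\end{abstract}

\section{Introduction}\label{sec:intro}

Sparse principal component analysis (sparse PCA), compressed modes and several clustering models take the form
\begin{equation}\label{eq:prob}
\min_{X\in\M}F(X):=f(X)+h(X),\qquad \M:=\mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}:X^TX=I_r\}.
\end{equation}
Here $f$ is smooth, and $h$ is convex and $L_h$-Lipschitz in the Frobenius norm. The main example is $h=\mu\|\cdot\|_1$, for which $L_h=\mu\sqrt{nr}$.

Let $X\in\M$ be the current point, let $G=\operatorname{grad}f(X)$, and let $\HH$ be a self-adjoint positive definite operator on the tangent space $\TX$. Proximal-type methods obtain their direction from one of two subproblems. We call
\begin{equation}\label{eq:T}
\min_{V\in\TX}\phi(V):=\langle G,V\rangle+\tfrac12\langle\HH[V],V\rangle+h(X+V)
\end{equation}
the \emph{tangent subproblem}. It is used by ManPG \cite{manpg}, with $\HH=\sigma I$, and by the quasi-Newton methods ManPQN \cite{manpqn} and ARPQN \cite{wy}. We call
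\begin{equation}\label{eq:R}
\min_{V\in\TX}\varphi(V):=\langle G,V\rangle+\tfrac12\langle\HH[V],V\rangle+h(\RX(V))
\end{equation}
the \emph{retracted subproblem}. For $\HH=\sigma I$ it defines the Riemannian proximal mapping of Huang and Wei \cite{rpg,irpg}. With a regularized Hessian, it is the step of the proximal Newton method ARPN of Wang and Yang \cite{wy}.

The complexity bounds for these methods count subproblems, and leave open what one subproblem costs. Wang and Yang report that the semismooth Newton solver for \eqref{eq:T} dominates their running time, and they propose to look for a first-order replacement. They do not run ARPN at all, because of the cost of \eqref{eq:R}. Si et al.\ \cite{rpn} state that it is unknown whether \eqref{eq:R} can be solved efficiently in general, even for $\HH=\sigma I$.

Later methods work around these questions. The Newton methods in \cite{rpn,rpncg} combine \eqref{eq:T} with a linear system in order to avoid \eqref{eq:R}. The single-loop ADMM in \cite{admm} avoids both, but its $O(\epsilon^{-2})$ bound needs an assumption that fails for the entrywise $\ell_1$ norm when $r\ge2$.

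This paper addresses the two questions directly. Throughout, $\lambda:=\lambda_{\min}(\HH)$.
\begin{enumerate}
\item \emph{The tangent subproblem contains linear programming} (Theorem \ref{thm:lp}). Any system of linear inequalities over a box, of size $N$, is encoded by one ManPG step for $\ell_1$-penalized sparse PCA with $n,r\le\sqrt N\polylog N$. The point $X$ depends only on $N$. A solver that always needed polylogarithmically many iterations of cost $O(nr^2)$ would decide sparse linear feasibility problems with polynomially bounded coefficients, to high accuracy, in about $N^{3/2}$ operations. The hardness extends to \eqref{eq:prob} itself, on instances where one ManPG step closes a third of the optimality gap.

\item \emph{Above $\lambda=L_h$, the retracted subproblem is hardly more expensive} (Theorems \ref{thm:curv} and \ref{thm:alg}). The polar retraction satisfies $\|\mathrm D^2\RX(V)[W,W]\|\le\|W\|^2$ for all tangent $V,W$. For this retraction, \eqref{eq:R} is therefore convex whenever $\lambda\ge L_h$. Under the safeguard already present in ARPN, and for $n>r$, each solution of a tangent subproblem reduces the optimality gap of \eqref{eq:R} by the factor $4/5$.

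\item \emph{The threshold is sharp} (Theorems \ref{thm:np} and \ref{thm:sphere}). Fix $\theta<1$. For the $\ell_1$ norm and $\HH=\sigma I$ with $\sigma\ge\theta L_h$, computing $\min\varphi$ is strongly NP-hard for every retraction satisfying Assumption \ref{ass:R}. For the polar retraction it is NP-hard already when $r=4$. For the polar retraction and a general $\HH$ with $\lambda\ge\theta L_h$, even deciding whether any decrease is possible is NP-hard, already when $r=1$.
\end{enumerate}
The first result is a reduction, not an unconditional lower bound. The third concerns global minimization, which ARPN requires; the method of \cite{rpg} accepts suitable stationary points.

Reductions of linear programming to special classes are known for two-commodity flows \cite{itai,dkz} and three-way transportation problems \cite{dlo}. Our use of three-term equations follows that literature. The additional step is to fit them into the symmetric multiplier of the Stiefel constraint, for which we use a Bene\v s network \cite{benes}. Convexity arguments for \eqref{eq:R} under sufficiently large regularization appear in \cite{irpg} and \cite[Lemma 4.6]{wy}, and our solver is an instance of the prox-linear method \cite{lw,dl}. What is new there is the optimal global constant. The closest complexity result that we know is that of Tang, Khoo, Lai and Lim \cite{tkll}, who identify polynomial-time and NP-hard regions for smooth quadratic programs on $\M$.

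Section \ref{sec:pre} fixes notation. Section \ref{sec:lp} treats the tangent subproblem. Sections \ref{sec:above} and \ref{sec:below} treat the retracted subproblem above and below the threshold, and Section \ref{sec:con} concludes.

\section{Notations and Preliminaries}\label{sec:pre}

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the Frobenius, spectral and entrywise $\ell_1$ norms. The entrywise product is $\circ$, the vector of ones is $\one$, and $\sym A=(A+A^T)/2$. The tangent space and its orthogonal projector are \cite{ams}
\[
\TX=\{V:\sym(X^TV)=0\},\qquad \Proj V=V-X\sym(X^TV).
\]
If $Y\in\M$ and $\Delta=Y-X$, then $Y^TY=I$ gives
\begin{equation}\label{eq:normal}
\sym(X^T\Delta)=-\tfrac12\Delta^T\Delta,\qquad \|\Delta-\Proj\Delta\|\le\tfrac12\|\Delta\|^2 .
\end{equation}
The point $X$ is stationary for \eqref{eq:prob} if $0\in G+\Proj\partial h(X)$, that is, if $V=0$ solves \eqref{eq:T}.

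\begin{assumption}\label{ass:R}
A continuous retraction is given on each $\mathrm{St}(n,r)$, and there are constants $M_1,M_2$, independent of $n$ and $r$, such that for all $X\in\M$ and $V\in\TX$,
\[
\|\RX(V)-X\|\le M_1\|V\|,\qquad \|\RX(V)-X-V\|\le M_2\|V\|^2 .
\]
\end{assumption}

The three retractions compared in \cite{wy} satisfy this assumption. The polar retraction
\[
\RX(V)=(X+V)(I+V^TV)^{-1/2}
\]
has $M_1=1$ and $M_2=1/2$. For these constants and for the QR retraction, see \cite{jmsz}. The Cayley retraction has $\RX(V)-X=(I-K/2)^{-1}V$, where $K$ is skew-symmetric and $\|K\|\le\sqrt2\|V\|$. So $M_1=M_2=1$ suffices for it.

\begin{lemma}\label{lm:onto}
Suppose Assumption \ref{ass:R} holds. There is $\delta_0>0$, depending only on $M_1$ and $M_2$, with the following property. If $Y\in\M$, $\|Y-X\|\le\delta_0$ and $Z=\Proj(Y-X)$, then $Y=\RX(V)$ for some $V$ with $\|V\|\le2\|Z\|$ and $\|V-Z\|\le4M_2\|Z\|^2$.
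\end{lemma}

\begin{proof}
If $4M_2\|Z\|\le1$, the map $V\mapsto Z-\Proj(\RX(V)-X-V)$ sends the tangent ball of radius $2\|Z\|$ into itself. Let $V$ be a Brouwer fixed point. It satisfies both bounds, and $Y'=\RX(V)$ has $\Proj(Y'-X)=Z$. Thus $Y-Y'=XS$ with $S$ symmetric. Since $(Y+Y')^T(Y-Y')$ is skew-symmetric,
\[
0=\langle(Y+Y')S,XS\rangle\ge(2-\|Y+Y'-2X\|_2)\|S\|^2 .
\]
For small $\delta_0$ this forces $S=0$.
\end{proof}

\begin{remark}\label{rm:pca}
All our hard instances have $X^TG=0$. Such a $G$ is the Riemannian gradient of a sparse PCA objective. Indeed, $f(Y)=-\|(X-G/2)^TY\|^2$ has $\nabla f(X)=G-2X$.
\end{remark}

\section{The Tangent Subproblem and Linear Programming}\label{sec:lp}

Consider a system
\begin{equation}\label{eq:LP}
Ax\le b,\qquad x\in[-1,1]^p,
\end{equation}
with integer data. Suppose that $A$ has $s$ nonzero entries, each of absolute value less than $2^B$. We call $N=sB\ge2$ the size of the system. After removing trivial cases, $A$ has no zero row or column, and $|b_i|\le\sum_j|A_{ij}|$. The infeasibility of the system is
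\[
v^*:=\min_{x\in[-1,1]^p}\max_i\,\max\{(Ax-b)_i,0\}.
\]

\subsection{A Universal Layout}

We first rewrite \eqref{eq:LP} as interval constraints on fixed linear forms in the rows and columns of a matrix. The routing is supplied by a classical result.

\begin{lemma}[\cite{benes,lpv}]\label{lm:benes}
Every permutation of $\{0,1\}^d$ is a product $\pi_{2d}\cdots\pi_1$ of permutations such that $\pi_t$ changes no bit other than one fixed bit $i_t$. The factors can be computed in time $2^dd^{O(1)}$, and also in $\mathrm{NC}$.
\end{lemma}

Given lists $\mathcal S_1$ and $\mathcal S_2$ of vectors in $\mathbb Z^{p_1}$ and $\mathbb Z^{p_2}$, a \emph{test} is one of the following linear forms in $Z\in\mathbb R^{p_1\times p_2}$:
\[
t(Z)=a^TZe_j\quad(a\in\mathcal S_1),\qquad t(Z)=a^TZ^Te_i\quad(a\in\mathcal S_2).
\]

\begin{lemma}\label{lm:layout}
For every $N$ there are integers $p_1,p_2=O(\sqrt{N\log N})$ and $q=O(\sqrt{\log N})$, and lists $\mathcal S_k$ of length $O(p_k\log N)$, with the following properties.
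\begin{enumerate}
\item[\rm(i)] Each $a\in\mathcal S_k$ has at most three nonzero entries and $\|a\|_1\le4$. Moreover, $\sum_{a\in\mathcal S_k}aa^T=3q^2I$, and $\sum_{a\in\mathcal S_k}a\sgn(a)^T$ is diagonal.
\item[\rm(ii)] From a system \eqref{eq:LP} of size $N$, one can compute in time $N\polylog N$ an interval $[l_t,u_t]\subseteq[-4,4]$ for each test $t$. If $v^*=0$, some $Z$ has $t(Z)\in[l_t,u_t]$ for all $t$. If some $Z$ violates each of these constraints by at most $\eta$, then $v^*=O(2^BN^4)\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: gates.} We use bounds on single variables, and gates $2y_k=\pm y_i\pm y_j$. Start with the variables $x_j\in[-1,1]$ and one variable fixed to zero. Repeated averaging with zero produces $2^{-1}x_j,\dots,2^{-B}x_j$.

Let row $i$ of $A$ have $s_i$ nonzero entries. By binary expansion, $2^{-B}(Ax)_i$ is a signed sum of at most $s_iB$ of the new variables. Pad this sum with zeros to $K_i$ terms, where $K_i\ge2$ is a power of two and $s_iB\le K_i\le2s_iB$. A binary tree of gates then computes $(Ax)_i/(2^BK_i)$. Restrict its output to $[-1,b_i/(2^BK_i)]$.

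This gives $O(N)$ constraints equivalent to \eqref{eq:LP}. At a solution, all variables lie in $[-1,1]$.

\emph{Step 2: ports.} Choose $d$, depending only on $N$, so that $2^d=O(N)$ and $2^{d-2}$ is at least the number of constraints. Call the elements of $\{0,1\}^d$ ports. Each constraint receives its own suffix $\omega\in\{0,1\}^{d-2}$. A bound uses the port $00\omega$. A gate uses $00\omega$ and $01\omega$ for its inputs and $10\omega$ for its output.

Give each port $\xi$ its own variable $z_\xi$. Let $\pi$ cycle through the ports at which the same original variable occurs, and fix the unused ports. It remains to impose $z_\xi=z_{\pi\xi}$.

\emph{Step 3: routing.} Introduce a cell $(\ell,\xi)$ for each layer $\ell\in\mathbb Z/6d\mathbb Z$ and each $\xi$. Layer $0$ holds the ports. Factor $\pi$ by Lemma \ref{lm:benes}. For $t=1,\dots,2d$, put $\ell=3(t-1)$. If $\pi_t\xi=\xi$, link $(\ell,\xi)$ to $(\ell+3,\xi)$. Otherwise put $\ell'=\ell+1+\xi_{i_t}$, and link consecutive cells of
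\[
(\ell,\xi),\quad(\ell',\xi),\quad(\ell',\pi_t\xi),\quad(\ell+3,\pi_t\xi).
\]
Two ports exchanged by $\pi_t$ use different layers $\ell'$. The links therefore form internally disjoint paths from $(0,\xi)$ to $(0,\pi\xi)$. Requiring equal values on linked cells imposes exactly the equations $z_\xi=z_{\pi\xi}$.

Split $\xi=(\xi',\xi'')$, with the first two bits in $\xi'$. Store the cell $(\ell,\xi)$ in row $(\ell,\xi')$ and column $\xi''$ of $Z$. There are $6d2^d$ cells, so the split can be chosen with $p_1,p_2=O(\sqrt{N\log N})$. Every constraint now involves a single row or a single column of $Z$.

\emph{Step 4: the lists.} Call two row indices adjacent if they differ only in one bit, or only by at most three layers. Call two column indices adjacent if they differ in one bit. Both lists contain all $e_i$, and both vectors $e_i\pm e_j$ for each adjacent pair. The list $\mathcal S_1$ also contains the four vectors $2e_k\pm e_i\pm e_j$ for each triple of rows in layer $0$ that can hold a gate.

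Each index occurs in $O(d)$ vectors. By sign symmetry, both sums in (i) are diagonal. The first has integer entries of size $O(d)$, so appending copies of the $e_i$ makes it equal to $3q^2I$ with $q=O(\sqrt d)$. This proves (i).

Each constraint of Steps 2 and 3 is an interval constraint on its own test. Give all other tests the interval $[-4,4]$. If $v^*=0$, we obtain a solution $Z$ with entries in $[-1,1]$ by setting the unused cells to zero.

Conversely, let all violations be at most $\eta$. There are $O(N\log N)$ links, so the ports of one variable differ by at most $\eta'=O(N\log N)\eta$. Choose one port for each variable, and clip $x$ to the box. The error at the output of a gate exceeds the larger input error by $O(\eta')$. Hence each variable is within $O(N\eta')$ of its exact value at $x$, and
\[
(Ax-b)_i\le2^BK_i\,O(N\eta')=O(2^BN^4)\eta.\qedhere
\]
\end{proof}

\subsection{Complexity Analysis}

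Write $\phi_\sigma$ for $\phi$ when $\HH=\sigma I$.

\begin{theorem}\label{thm:lp}
Let $h=12\|\cdot\|_1$. For every $N$ there is a rational point $X\in\mathrm{St}(n,r)$ with
\[
r=O(\sqrt{N\log N}),\qquad n=O(r\log N),
\]
and at most three nonzero entries per row, which has the following property. From any system \eqref{eq:LP} of size $N$, one can compute in time $N\polylog N$ a rational matrix $G$ with $X^TG=0$ such that
\begin{equation}\label{eq:value}
\phi_\sigma(0)-\min_{\TX}\phi_\sigma=\frac{\Psi^*}{2\sigma}\qquad\text{for all }\sigma>0 .
\end{equation}
Here $\Psi^*=0$ if the system is feasible, and in all cases $v^*=O(2^BN^4)\sqrt{\Psi^*}$.
\end{theorem}

\begin{proof}
Put $\mu=12$. Let $U_k$ contain three copies of the row $a^T/(3q)$ for each $a\in\mathcal S_k$. By Lemma \ref{lm:layout}(i), $U_k^TU_k=I$. Define
\[
X=\begin{pmatrix}U_1&0\\0&U_2\end{pmatrix},\qquad
\widetilde G=\begin{pmatrix}-\mu\sgn U_1&G_{12}\\G_{21}&-\mu\sgn U_2\end{pmatrix}.
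\]
The entries of $3qU_1Z$ and $3qU_2Z^T$ are the tests $t(Z)$, each occurring three times. In the corresponding three positions of $G_{12}$ or $G_{21}$, place
\[
g_{t,1}=l_t+\mu,\qquad g_{t,2}=u_t-\mu,\qquad g_{t,3}=-l_t-u_t .
\]
These numbers sum to zero. Together with Lemma \ref{lm:layout}(i), this shows that $X^T\widetilde G$ is diagonal. So $G=\widetilde G-XX^T\widetilde G$ satisfies $X^TG=0$, and $\langle G,V\rangle=\langle\widetilde G,V\rangle$ on $\TX$.

Partition $V$ in the same way as $X$. The subproblem splits into independent problems for $V_{11}$, for $V_{22}$, and for $(V_{12},V_{21})$. The first two are solved by zero, since $\sgn U_k$ is a subgradient of $\|\cdot\|_1$ at $U_k$. The third has the constraint $U_1^TV_{12}+V_{21}^TU_2=0$. Dualize it with the multiplier $-3qZ$, and use
\[
\min_{v\in\mathbb R}\Big\{(g-y)v+\mu|v|+\frac\sigma2v^2\Big\}=-\frac1{2\sigma}\operatorname{dist}(y,[g-\mu,g+\mu])^2 .
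\]
The objective is finite and convex and the constraints are linear, so strong duality holds and the dual optimum is attained. This gives \eqref{eq:value} with
\[
\Psi^*=\min_Z\sum_t\sum_{k=1}^3\operatorname{dist}\big(t(Z),[g_{t,k}-\mu,g_{t,k}+\mu]\big)^2 .
\]
The first two intervals for a test are $[l_t,l_t+24]$ and $[u_t-24,u_t]$. The third contains $[-4,4]$. Thus the inner sum vanishes when $t(Z)\in[l_t,u_t]$, and it is always at least $\operatorname{dist}(t(Z),[l_t,u_t])^2$. Lemma \ref{lm:layout}(ii) completes the proof.
\end{proof}

\begin{corollary}\label{cor:lp}
Let $h$ be a positive multiple of the $\ell_1$ norm, with the multiple given as part of the input.
\begin{enumerate}
\item[\rm(i)] Let $\beta\ge1$. Suppose that $\min\phi_1$ can be computed to additive error $\xi$ in time $(nr)^\beta\polylog(nr/\xi)$ whenever the entries of the data have $O(\log nr)$ bits. Then, for systems \eqref{eq:LP} with entries polynomially bounded in $s$, the cases $v^*=0$ and $v^*\ge\epsilon$ can be distinguished in time $s^\beta\polylog(s/\epsilon)$.
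\item[\rm(ii)] Deciding whether a given rational point of $\M$ is stationary for a given sparse PCA problem is $\mathrm P$-complete under $\mathrm{NC}$ reductions.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), we have $B=O(\log s)$ and $nr\le s\polylog s$. It suffices to take $\xi=\epsilon^2/s^{O(1)}$.

For (ii), stationarity is a linear feasibility problem, so it belongs to $\mathrm P$. Feasibility of \eqref{eq:LP} is $\mathrm P$-hard, by the usual encoding of Boolean circuits with bounded variables \cite{ghr}. By Theorem \ref{thm:lp} and Remark \ref{rm:pca}, it is equivalent to stationarity of $X$. The construction needs only sorting, integer arithmetic and Lemma \ref{lm:benes}, all of which are in $\mathrm{NC}$.
\end{proof}

On these instances, $nr^2\le N^{3/2}\polylog N$. This gives the consequence for first-order solvers stated in the introduction. We know of no subquadratic high-accuracy algorithm for general sparse linear programs; see \cite{dkz} for this type of barrier.

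The next corollary shows that replacing \eqref{eq:T} by another kind of step does not remove the obstruction.

\begin{corollary}\label{cor:whole}
Take $X$, $G$ and $h$ from Theorem \ref{thm:lp}, and use the polar retraction.
\begin{enumerate}
\item[\rm(i)] If $\HH=\sigma I$ with $\sigma\ge2L_h$, then $\Psi^*/(3\sigma)\le\varphi(0)-\min\varphi\le\Psi^*/\sigma$.
\item[\rm(ii)] Let $f(Y)=\langle G,Y\rangle+\frac\gamma2\|Y-X\|^2$ with $\gamma\ge2(L_h+\|G\|)$. Then
\[
\Psi^*/(3\gamma)\le F(X)-\min_{\M}F\le\Psi^*/\gamma .
\]
One unit ManPG step from $X$ with $\sigma=3\gamma/2$ closes at least a third of this gap.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $M_2=1/2$, we have $\phi_{\sigma-L_h}\le\varphi\le\phi_{\sigma+L_h}$. So (i) follows from \eqref{eq:value}.

For (ii), let $Y\in\M$ and $V=\Proj(Y-X)$. By \eqref{eq:normal} and $\|Y-X\|\ge\|V\|$,
\[
F(Y)-F(X)\ge\phi_{\gamma/2}(V)-\phi_{\gamma/2}(0)\ge-\Psi^*/\gamma .
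\]
On the other hand, $M_1=1$ and $M_2=1/2$ give $F(\RX(V))-F(X)\le\phi_{3\gamma/2}(V)-\phi_{3\gamma/2}(0)$ for every tangent $V$. The minimum of the right side is $-\Psi^*/(3\gamma)$.
\end{proof}

\section{The Retracted Subproblem above the Threshold}\label{sec:above}

In this section $\mathbf R$ is the polar retraction, and $h$ is any convex $L_h$-Lipschitz function.

\subsection{The Second Derivative of the Polar Retraction}

Fix $V,W\in\TX$. Let $X+V+tW=P(t)S(t)$ be the polar decomposition, and let dots denote derivatives at $t=0$. Thus
\[
\dot P=\mathrm D\RX(V)[W],\qquad \ddot P=\mathrm D^2\RX(V)[W,W],\qquad S^2=I+V^TV .
\]
After multiplying $X,V,W$ on the right by one orthogonal matrix, we may assume that $S=\operatorname{diag}(s_i)$ with $s_i\ge1$. Write $W=PC+E$ with $P^TE=0$. Let $C_+$ and $C_-$ be the symmetric and skew-symmetric parts of $C$. Define
\[
\mathcal L(Z)_{ij}=\frac{2Z_{ij}}{s_i+s_j},\qquad D_{ij}=\frac{s_j-s_i}{s_i+s_j},\qquad \Omega=P^T\dot P,\qquad T=S^{-1}\dot SS^{-1}.
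\]
The matrix $\Omega$ is skew-symmetric. From $W=\dot PS+P\dot S$ we obtain the standard first-order formulas
\begin{equation}\label{eq:first}
\dot P=P\Omega+ES^{-1},\qquad \Omega=\mathcal L(C_-),\qquad \dot S=C_+-\tfrac12(\Omega S-S\Omega)=C_+-D\circ C_- .
\end{equation}

\begin{lemma}\label{lm:first}
We have $\|W\|/(2+2\|V\|^2)\le\|\dot P\|\le\|W\|$.
\end{lemma}

\begin{proof}
The upper bound follows from \eqref{eq:first}. For the lower bound, note that $X^TP=(I+X^TV)S^{-1}$, and that $X^TV$ and $X^TW$ are skew-symmetric. Hence
\[
0=\langle X^TW,T\rangle=\langle X^T\dot PS,T\rangle+\|TS^{1/2}\|^2 .
\]
With $\bar s=\|S\|_2$, this gives $\|TS^{1/2}\|\le\bar s^{1/2}\|\dot P\|$, and so $\|\dot S\|\le\bar s^2\|\dot P\|$. Therefore $\|W\|\le(\bar s+\bar s^2)\|\dot P\|\le2(1+\|V\|^2)\|\dot P\|$.
\end{proof}

\begin{lemma}\label{lm:second}
Put $M=E^TE$, $\widetilde M=S^{-1}MS^{-1}$ and $K=\Omega C_++C_+\Omega$. Then
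\begin{equation}\label{eq:second}
\|\ddot P\|^2=\|\widetilde M+\Omega^T\Omega\|^2+\|D\circ\widetilde M-\mathcal L(K)\|^2+4\operatorname{tr}(MT^2).
\end{equation}
\end{lemma}

\begin{proof}
Differentiating twice gives $\ddot PS+2\dot P\dot S+P\ddot S=0$. Its component orthogonal to $P$ yields $(I-PP^T)\ddot P=-2ET$.

By $P^TP=I$, we have $P^T\ddot P=\Theta-\Gamma$, where $\Theta$ is skew-symmetric and $\Gamma=\dot P^T\dot P=\widetilde M-\Omega^2$. The matrix $(\Theta-\Gamma)S+2\Omega\dot S=-\ddot S$ is symmetric. Thus
\[
\Theta S+S\Theta=\Gamma S-S\Gamma-2(\Omega\dot S+\dot S\Omega)=\widetilde MS-S\widetilde M-2K,
\]
where the last equality uses \eqref{eq:first}. Hence $\Theta=D\circ\widetilde M-\mathcal L(K)$. The three parts $P\Gamma$, $P\Theta$ and $ET$ are mutually orthogonal, which proves \eqref{eq:second}.
\end{proof}

\begin{theorem}\label{thm:curv}
For all $X\in\M$ and $V,W\in\TX$, the polar retraction satisfies
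\[
\|\mathrm D^2\RX(V)[W,W]\|\le\|W\|^2 .
\]
\end{theorem}

\begin{proof}
Put $a=\|C_-\|^2$, $b=\|C_+\|^2$ and $e=\|E\|^2$. Normalize so that $a+b+e=\|W\|^2=1$.

With $S$ and $C$ fixed, the right side of \eqref{eq:second} is convex in $M$. Also, $M$ is a convex combination of matrices $e\,ww^T$ with $\|w\|=1$. It therefore suffices to show, for every unit vector $w$ and $y=S^{-1}w$, that
\begin{align*}
\Phi:={}&e^2\big(\|yy^T\|^2+\|D\circ yy^T\|^2\big)+\|\Omega^T\Omega\|^2+\|\mathcal L(K)\|^2\\
&+e\big(2\|\Omega y\|^2-2\langle\mathcal L(D\circ yy^T),K\rangle+4\|Tw\|^2\big)\le1 .
\end{align*}

For a pair $(i,j)$, put $x=1/(s_is_j)\in(0,1]$, $u=1-x$ and $\delta=D_{ij}^2$. Since $s_i,s_j\ge1$,
\begin{equation}\label{eq:delta}
\delta\le u^2/(1+x)^2 .
\end{equation}
Define
\[
\alpha=x^2(1+\delta),\qquad \beta=x^2\big(u+\delta(1+x)\big),\qquad \gamma=x^3\delta .
\]
By \eqref{eq:delta}, $\beta\le2x^2u/(1+x)\le xu\le1/4$ and $3\gamma\le u^2$. So $\beta+3\gamma\le u$. Moreover,
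\[
1-\alpha-2\beta=u^2(1+2x)-\delta x^2(3+2x)\ge u^2,
\]
because $x(3+2x)\le2(1+x)^2$. Consequently,
\begin{equation}\label{eq:scalar}
(\beta+3\gamma)^2\le1-\alpha-2\beta .
\end{equation}
Let $\E$ denote the average over pairs $(i,j)$ with weights $w_i^2w_j^2$. We now bound the terms of $\Phi$.

\emph{Terms without $T$.} The coefficient of $e^2$ is $\E\alpha$. Since $\Omega$ is skew-symmetric and $\|\Omega\|^2\le a$, we have $\|\Omega\|_2^2\le a/2$. Therefore
\[
2\|\Omega y\|^2\le a,\qquad \|\Omega^T\Omega\|^2\le a^2,\qquad \|\mathcal L(K)\|^2\le\|K\|^2\le2ab .
\]
From $4/(s_i+s_j)^2\le x$ we get $\|\mathcal L(D\circ yy^T)\|^2\le\E\gamma$. Hence
\[
2|\langle\mathcal L(D\circ yy^T),K\rangle|\le2\sqrt{2ab\,\E\gamma}\le a/3+6b\,\E\gamma .
\]

\emph{The term with $T$.} By symmetry of $T$,
\[
4\|Tw\|^2\le2\|T\|^2+2(w^TTw)^2 .
\]
For $z=1/x\ge1$ we have $12(z-1)\le(z+1)^3$. With \eqref{eq:delta}, this gives $x^2(1+12\delta)\le1$. By \eqref{eq:first} and the Cauchy--Schwarz inequality, $T_{ij}^2\le(C_+)_{ij}^2+(C_-)_{ij}^2/12$. Thus $2\|T\|^2\le2b+a/6$.

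To bound $w^TTw$ we use tangency. Differentiating $S(t)^2=I+(V+tW)^T(V+tW)$ gives
\[
S\dot S+\dot SS=V^TW+W^TV .
\]
The columns of $V$ are orthogonal, with squared norms $s_i^2-1$. So $(V^TW)_{ij}=(s_i^2-1)^{1/2}Z_{ij}$ for some $Z$ with $\|Z\|\le1$. It follows that
\[
(w^TTw)^2=\Big(\sum_{i,j}\frac{2w_iw_j(s_i^2-1)^{1/2}Z_{ij}}{s_is_j(s_i+s_j)}\Big)^2
\le\E\,\frac{2(s_i^2+s_j^2-2)}{s_i^2s_j^2(s_i+s_j)^2}=\E\beta .
\]
Here we applied the Cauchy--Schwarz inequality and symmetrized in $i,j$. Since $a+b+e=1$ and $\beta\le1/4$, we also have $2\E\beta\le2(e+b)\E\beta+a/2$.

\emph{Conclusion.} The multiples of $ea$ add up to $1+\frac13+\frac16+\frac12=2$. Collecting all the bounds gives
\[
\Phi\le(a+b+e)^2-\E\big[e^2(1-\alpha-2\beta)-2eb(\beta+3\gamma)+b^2\big].
\]
The expression in brackets is nonnegative by \eqref{eq:scalar}. Hence $\Phi\le1$.
\end{proof}

\begin{remark}\label{rm:opt}
For $n>r$, no retraction has a smaller constant. By \eqref{eq:normal}, every smooth retraction satisfies $\sym(X^T\mathrm D^2\RX(0)[W,W])=-W^TW$. This matrix has norm $\|W\|^2$ when $W$ has rank one. In particular, $M_2\ge1/2$.
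\end{remark}

\subsection{The Algorithm and Its Convergence Rate}

By Lemma \ref{lm:first}, $\mathrm D\RX(V)$ is an isomorphism between tangent spaces. Linearizing the retraction in \eqref{eq:R} therefore produces a tangent subproblem at the point $\RX(V)$. This is the prox-linear method \cite{lw,dl}; a related inner iteration is used in \cite{rpg}.

\begin{algorithm}[ht]
\caption{Solving \eqref{eq:R} by tangent subproblems}\label{alg}
\begin{algorithmic}[1]
\Require $X$, $G$, $\HH$, $L_h$; set $V_0=0$ and $\rho=2(\|G\|+L_h)/\lambda$.
\For{$j=0,1,\dots$}
\State Set $Y_j=\RX(V_j)$, $J_j=\mathrm D\RX(V_j)$ and $G_j=J_j^{-*}[G+\HH[V_j]]$.
\State Choose (a) $\mathcal B_j=J_j^{-*}(\HH+L_hI)J_j^{-1}$, or (b) $\mathcal B_j=4(1+\rho^2)^2(\|\HH\|_2+L_h)I$.
\State Let $Z_j$ minimize $\langle G_j,Z\rangle+\frac12\langle\mathcal B_j[Z],Z\rangle+h(Y_j+Z)$ over $\mathrm T_{Y_j}\M$.
\State Set $V_{j+1}=V_j+J_j^{-1}[Z_j]$.
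\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $\mathbf R$ be the polar retraction, and let $h$ be convex and $L_h$-Lipschitz.
\begin{enumerate}
\item[\rm(i)] If $\lambda\ge L_h$, then $\varphi$ is convex on $\TX$.
\item[\rm(ii)] If $\lambda>L_h$, then $\varphi$ has a unique minimizer $V^*$, and Algorithm \ref{alg} satisfies
\[
\varphi(V_j)-\varphi(V^*)\le\Big(1-\frac{\lambda-L_h}{\kappa(\lambda+L_h)}\Big)^j\big(\varphi(0)-\varphi(V^*)\big).
\]
Here $\kappa=1$ for choice {\rm(a)}, and $\kappa=4(1+\rho^2)^2(\|\HH\|_2+L_h)/(\lambda+L_h)$ for choice {\rm(b)}.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:curv} and Taylor's formula give
\begin{equation}\label{eq:taylor}
\big|h(\RX(V+W))-h(\RX(V)+\mathrm D\RX(V)[W])\big|\le\tfrac12L_h\|W\|^2 .
\end{equation}
By convexity of $h$, the function $h(\RX(\cdot))+\frac12L_h\|\cdot\|^2$ then has a supporting affine minorant at every point. So it is convex. Equivalently, $\varphi-\frac12\langle\mathbb K[\cdot],\cdot\rangle$ is convex for $\mathbb K=\HH-L_hI$. This proves (i) and the uniqueness in (ii).

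Put $\chi=\kappa(\lambda+L_h)/(\lambda-L_h)$, and assume inductively that $\varphi(V_j)\le\varphi(0)$. Since $M_1=1$, this implies $\|V_j\|\le\rho$. For either choice of $\mathcal B_j$, Lemma \ref{lm:first} gives
\[
\HH+L_hI\preceq J_j^*\mathcal B_jJ_j\preceq\kappa(\HH+L_hI)\preceq\chi\mathbb K .
\]
Let $m_j(W)$ be the objective in step 4 at $Z=J_j[W]$, shifted so that $m_j(0)=\varphi(V_j)$. By \eqref{eq:taylor},
\[
0\le m_j(W)-\varphi(V_j+W)\le\tfrac12(\chi-1)\langle\mathbb K[W],W\rangle .
\]
Take $W=t(V^*-V_j)$ with $t=1/\chi$. Strong convexity yields
\[
\varphi(V_{j+1})\le m_j(W)\le(1-t)\varphi(V_j)+t\varphi(V^*)+\tfrac12\big((\chi-1)t^2-t(1-t)\big)\|V^*-V_j\|_{\mathbb K}^2 .
\]
The last term is zero. This proves the rate and completes the induction.
\end{proof}

\begin{remark}
ARPN enforces $\lambda>3L_hM_2$ \cite[Algorithm 2]{wy}. For $n>r$, Remark \ref{rm:opt} then gives $\lambda>3L_h/2$. So choice (a) contracts the gap by the factor $4/5$, whatever $G$, $\|\HH\|_2$ and the dimensions are. Choice (b) needs only subproblems with a scalar metric, as in ManPG.
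\end{remark}

\section{The Retracted Subproblem below the Threshold}\label{sec:below}

In this section $h=\|\cdot\|_1$, so $L_h=\sqrt{nr}$. Fix $\theta\in(0,1)$ and a rational number $\tau$ with $0<\tau\le\min\{1/2,1-\theta\}$.

\subsection{The Case of $\HH=\sigma I$}

We reduce from the following \emph{signing problem}. The data are an even integer $r\ge4$, vectors $s_1,\dots,s_k\in\{\pm1\}^r$ with $\one^Ts_i=0$, and positive integers $w_i$. The question is whether $\sum_i\epsilon_iw_is_i=0$ for some $\epsilon\in\{\pm1\}^k$.

\begin{lemma}\label{lm:sign}
The signing problem is NP-hard for $r=4$. For variable $r$, it is NP-hard with all $w_i=1$ and with $r$ larger than any prescribed constant.
\end{lemma}

\begin{proof}
For $r=4$ and $s_i=(1,1,-1,-1)^T$, the problem is \textsc{Partition}.

For the second claim, start from monotone one-in-three satisfiability \cite{gj}. A clause $\{i,j,l\}$ becomes the equation $\epsilon_0+\epsilon_i+\epsilon_j+\epsilon_l=0$; by symmetry one may take $\epsilon_0=1$. This gives equations $b_j^T\epsilon=0$ with zero-one coefficients. Add a second sign vector $\epsilon'$ of the same length, and consider
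\[
\one^T\epsilon+\one^T\epsilon'=0,\qquad (2b_j-\one)^T\epsilon-\one^T\epsilon'=0\quad\text{for all }j .
\]
These equations imply the original ones. Conversely, a solution $\epsilon$ extends by $\epsilon'=-\epsilon$. All coefficients are now $\pm1$. List each equation together with its negative, repeating such pairs if necessary. The columns of the resulting matrix are the vectors $s_i$.
\end{proof}

Put $d=r-1-\tau$ and $m=k+\binom r2$. A pattern $\Sigma\in\{0,\pm1\}^{m\times r}$ defines the cone
\[
\mathcal K=\{U\in\mathbb R^{m\times r}:\Sigma_{ij}U_{ij}=|U_{ij}|\text{ for all }i,j\}.
\]
For $C\in\mathbb R^{m\times r}$, define
\begin{equation}\label{eq:Q}
Q(U)=\frac d2\|U\|^2-\langle C,U\rangle+\sum_{j<l}|(U^TU)_{jl}| .
\end{equation}
Since $d\ge2$, every minimizer of $Q$ on $\mathcal K$ has norm at most $\|C\|$. We first show that minimizing $Q$ is hard, and then that $Q$ is a scaling limit of $\varphi$.

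\begin{lemma}\label{lm:gap}
For each instance of the signing problem there are explicit $\Sigma$ and $C$, and rational numbers $Q_0$ and $\zeta>0$, with the following properties. If a signing exists, then $\min_{\mathcal K}Q=Q_0$. Otherwise $\min_{\mathcal K}Q\ge Q_0+\zeta$. The entries of $C$ are signed square roots of rationals, and $\|C\|$ and $1/\zeta$ are polynomially bounded in $k$, $r$ and $\sum_iw_i$.
\end{lemma}

\begin{proof}
Set
\[
\omega=1-\frac{\tau}{2(r-1)},\qquad g=d+\omega=\omega r-\frac\tau2,\qquad \beta=\frac{\omega r-\tau}2\ge1,
\]
and let $q(u)=g\|u\|^2-\omega(\one^Tu)^2$. Apply $|t|\ge-\omega t+(1-\omega)|t|$ in \eqref{eq:Q}. Writing $U_i$ and $C_i$ for rows, we obtain
\begin{equation}\label{eq:rows}
Q(U)\ge\sum_{i=1}^m\Big(\frac12q(U_i)-\langle C_i,U_i\rangle\Big)+(1-\omega)\sum_{j<l}|(U^TU)_{jl}| .
\end{equation}
Equality holds when $U^TU$ is diagonal.

For $i\le k$, take $\Sigma_i=s_i$ and $C_i=\beta\sqrt{w_i}\,s_i$. Consider a row $u$ that obeys this pattern. Let $a\ge0$ and $-b\le0$ be its means over the positive and the negative positions of $s_i$, and let $u'$ be its deviation from these means. Then
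\[
\frac12q(u)-\langle C_i,u\rangle=\frac g2\|u'\|^2+\frac r4\Big(\beta(a+b-\sqrt{w_i})^2+\tau ab\Big)-\frac r4\beta w_i .
\]
This has exactly two minimizers, namely $u=\frac12\sqrt{w_i}\,(s_i+\epsilon_i\one)$ with $\epsilon_i=\pm1$.

The remaining rows are indexed by pairs $j<l$. Such a row has pattern $e_j-e_l$, and the corresponding row of $C$ is $g\,t_{jl}(e_j-e_l)$, where
\[
t_{jl}=\frac12\Big(\sum_iw_i(1+s_{ij}s_{il})\Big)^{1/2}.
\]
On vectors supported on $\{j,l\}$ we have $q(u)\ge(g-2\omega)\|u\|^2\ge\|u\|^2$. The row therefore has the unique minimizer $t_{jl}(e_j-e_l)$, with value $-gt_{jl}^2$.

Let
\[
Q_0=-\frac r4\beta\sum_iw_i-g\sum_{j<l}t_{jl}^2
\]
be the sum of the row minima. Let $U_\epsilon$ be the matrix of row minimizers determined by $\epsilon$. With $z=\sum_i\epsilon_iw_is_i$,
\[
(U_\epsilon^TU_\epsilon)_{jl}=\tfrac14(z_j+z_l)\qquad(j<l).
\]
If $z=0$, then \eqref{eq:rows} gives $\min_{\mathcal K}Q=Q(U_\epsilon)=Q_0$.

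Conversely, let $U\in\mathcal K$ satisfy $Q(U)\le Q_0+\zeta$. By \eqref{eq:rows}, $|(U^TU)_{jl}|\le2r\zeta/\tau$ for $j<l$, and each row is within $\zeta$ of its minimum value. In each of the first $k$ rows,
\[
\|u'\|\le\sqrt\zeta,\qquad |a+b-\sqrt{w_i}|\le\sqrt\zeta,\qquad \min\{a,b\}\le\sqrt{\zeta/\tau}.
\]
Each other row is within distance $\sqrt{2\zeta}$ of its minimizer. So $\|U-U_\epsilon\|\le3\sqrt{mr\zeta/\tau}$ for some $\epsilon$.

Since $\|U_\epsilon\|$ is polynomially bounded, a suitable inverse polynomial $\zeta$ forces $|z_j+z_l|<1$ for all $j<l$. These sums are integers, so they vanish. As $r\ge3$, it follows that $z=0$.
\end{proof}

Given an integer $\nu\ge1$ and $\varepsilon>0$, we build an instance of \eqref{eq:R} with $n=r\nu^2+m$. Let $X_b$ consist of $\nu^2$ copies of each row $e_j^T/\nu$, $j=1,\dots,r$. Set
\begin{equation}\label{eq:inst}
X=\begin{pmatrix}X_b\\0\end{pmatrix},\qquad G=\begin{pmatrix}0\\-\Sigma-\nu\varepsilon C\end{pmatrix},\qquad \sigma=(r-\tau)\nu .
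\end{equation}
Then $X\in\M$, $X^TG=0$ and $\varphi(0)=r\nu$. Subscripts $b$ and $u$ will denote the top and bottom blocks.

\begin{lemma}\label{lm:limit}
Suppose Assumption \ref{ass:R} holds, $r\ge M_1^2+1$ and $\nu\ge8M_2\sqrt{mr}$. Put $c=1+\|C\|$. For $\varepsilon$ below an inverse polynomial in $m,r,\nu,c$,
\[
\Big|\frac{\min\varphi-r\nu}{\nu\varepsilon^2}-\min_{\mathcal K}Q\Big|\le\frac{64M_2c^2\sqrt{mr}}\nu+O(\varepsilon).
\]
The implied constant is polynomial in $m,r,\nu,c$. For the polar retraction, the first term on the right can be omitted.
\end{lemma}

\begin{proof}
All implied constants below are polynomial in $m,r,\nu,c$. Let $Y=\RX(V)$ and $\Delta=Y-X$, and put
\[
\Pi=\|Y_u\|_1-\langle\Sigma,Y_u\rangle\ge\operatorname{dist}(Y_u,\mathcal K),\qquad \mathcal E=\langle\Sigma,Y_u-V_u\rangle .
\]
Then
\begin{equation}\label{eq:split}
\varphi(V)-r\nu=\frac\sigma2\|V\|^2-\nu\varepsilon\langle C,V_u\rangle+(\|Y_b\|_1-r\nu)+\Pi+\mathcal E .
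\end{equation}
We have $|\mathcal E|\le M_2\sqrt{mr}\,\|V\|^2$. For the polar retraction, $Y_u=V_u(I+V^TV)^{-1/2}$, and so also $\mathcal E=O(\|V\|^3)$.

\emph{Lower bound.} Let $\widehat Y$ be the part of $Y_b$ outside the support of $X_b$. The other entries of $Y_b$ sum to $\nu\langle X,Y\rangle$. The diagonal and off-diagonal parts of \eqref{eq:normal} give
\begin{equation}\label{eq:bulk}
\|Y_b\|_1-r\nu\ge\|\widehat Y\|_1-\frac\nu2\|\Delta\|^2,\qquad \|\widehat Y\|_1\ge\nu\sum_{j<l}|(\Delta^T\Delta)_{jl}| .
\end{equation}
Let $V$ minimize $\varphi$, so that $\varphi(V)\le r\nu$. By \eqref{eq:split}, \eqref{eq:bulk} and the conditions on $r$ and $\nu$,
\[
\frac\nu8\|V\|^2+\|\widehat Y\|_1+\Pi\le\nu\varepsilon c\|V\| .
\]
Thus $\|V\|\le8c\varepsilon$, and $\widehat Y$, $\Pi$ and $\Delta-V$ are all $O(\varepsilon^2)$. Let $\varepsilon U$ be the projection of $Y_u$ onto $\mathcal K$. Then $Y_u=\varepsilon U+O(\varepsilon^2)$.

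The columns of $\Delta_b-\widehat Y$ have disjoint supports. Hence, for $j\ne l$,
\[
(\Delta^T\Delta)_{jl}=\varepsilon^2(U^TU)_{jl}+O(\varepsilon^3).
\]
Substitute this and \eqref{eq:bulk} into \eqref{eq:split}. Using $\sigma-\nu=d\nu$ and $\|\Delta\|\ge\|Y_u\|$, we get
\[
\varphi(V)-r\nu\ge\nu\varepsilon^2Q(U)-|\mathcal E|-O(\varepsilon^3).
\]

\emph{Upper bound.} Let $U$ minimize $Q$ on $\mathcal K$. Define $Y\in\M$ by
\[
Y_b=X_b(I-\varepsilon^2U^TU)^{1/2},\qquad Y_u=\varepsilon U .
\]
Then $\Pi=0$, and
\[
\|Y_b\|_1=\nu\|(I-\varepsilon^2U^TU)^{1/2}\|_1=r\nu+\nu\varepsilon^2\Big(\sum_{j<l}|(U^TU)_{jl}|-\frac12\|U\|^2\Big)+O(\varepsilon^4).
\]
The blocks of $\Proj(Y-X)$ are $0$ and $\varepsilon U$. By Lemma \ref{lm:onto}, $Y=\RX(V)$ with $\|V\|\le2c\varepsilon$, $V_b=O(\varepsilon^2)$ and $V_u=\varepsilon U+O(\varepsilon^2)$. So \eqref{eq:split} gives
\[
\varphi(V)-r\nu=\nu\varepsilon^2Q(U)+\mathcal E+O(\varepsilon^3).
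\]
In both cases $\|V\|\le8c\varepsilon$. The two bounds on $\mathcal E$ now prove the two assertions.
\end{proof}

\begin{theorem}\label{thm:np}
Fix $\theta\in(0,1)$. Consider computing $\min\varphi$ to a given additive tolerance, on rational instances with $h=\|\cdot\|_1$, $\HH=\sigma I$ and $\sigma\ge\theta L_h$.
\begin{enumerate}
\item[\rm(i)] For every retraction satisfying Assumption \ref{ass:R}, the problem is strongly NP-hard. That is, it is NP-hard even when the numerators and denominators of the data and of the tolerance are written in unary.
\item[\rm(ii)] For the polar retraction and binary encoding, the problem is NP-hard already for $r=4$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take a signing instance with unit weights and $r\ge M_1^2+1$. For (ii), take one with $r=4$. Apply Lemma \ref{lm:gap}. Round $C$ to a rational matrix so that $\min_{\mathcal K}Q$ changes by at most $\zeta/10$. Since minimizers have norm at most $\|C\|$, an error of $\zeta/(10+10\|C\|)$ in $C$ suffices when $\zeta\le1$.

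Choose an integer $\nu$ with $\nu\ge8M_2\sqrt{mr}$ and $\nu^2\ge m/\tau$. In case (i), also require $64M_2c^2\sqrt{mr}/\nu\le\zeta/10$. In both cases $\nu$, and hence $n$, is polynomial in the input length. The instance \eqref{eq:inst} satisfies
\[
\frac{\sigma^2}{L_h^2}=\frac{(1-\tau/r)^2}{1+m/(r\nu^2)}\ge(1-\tau/4)^3\ge\theta^2 .
\]
Finally, choose $\varepsilon$ so that the $O(\varepsilon)$ term in Lemma \ref{lm:limit} is at most $\zeta/10$.

The quantity $(\min\varphi-r\nu)/(\nu\varepsilon^2)$ is then at most $Q_0+3\zeta/10$ if a signing exists, and at least $Q_0+7\zeta/10$ otherwise. So the tolerance $\nu\varepsilon^2\zeta/10$ decides the instance. All numerators and denominators are polynomially bounded in case (i), and have polynomial length in case (ii).
\end{proof}

The minimizers in this construction have norm $O(\varepsilon)$. The hardness is therefore present for arbitrarily short steps.

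\subsection{The Case of a General Operator $\HH$}

With a Newton-type model, no fraction of the optimal decrease can be guaranteed in polynomial time unless $\mathrm P=\mathrm{NP}$. The proof encodes a copositivity test, in the manner of Murty and Kabadi \cite{mk}.

\begin{theorem}\label{thm:sphere}
Fix $\theta\in(0,1)$. Let $r=1$ and $h=\|\cdot\|_1$, and let $\mathbf R$ be the polar retraction. On rational instances with $\lambda\ge\theta L_h$, it is NP-hard to decide whether $\min\varphi<\varphi(0)$.
\end{theorem}

\begin{proof}
Take a graph on $p$ vertices with adjacency matrix $A$ and independence number $\alpha$, and an integer $2\le k\le p$. By the Motzkin--Straus theorem \cite{ms}, the minimum of $u^T(I+A)u$ over the unit simplex is $1/\alpha$. Put
\[
H=\frac{(k-\frac12)(I+A)-\one\one^T}{kp},\qquad \gamma=\frac1{2k^2p}.
\]
Then $\|H\|_2\le1$. If $\alpha\ge k$, some $u\ge0$ has $u^THu<0$. Otherwise $u^THu\ge\gamma\|u\|^2$ for all $u\ge0$.

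Choose an integer $\nu\ge20p/\gamma$ with $(\nu-1)/(\nu+1)\ge\theta$, and put $n=\nu^2+p$. Let
\[
X=\begin{pmatrix}\one/\nu\\0\end{pmatrix},\qquad G=\begin{pmatrix}0\\-\one\end{pmatrix},\qquad \HH=\nu I+\begin{pmatrix}0&0\\0&H\end{pmatrix}.
\]
We have $\lambda\ge\nu-1\ge\theta L_h$ and $\varphi(0)=\nu$. For a tangent vector $V$ with bottom block $u$, put $s=(1+\|V\|^2)^{1/2}$. Then
\[
\varphi(V)-\nu\ge\nu\,\frac{(s-1)^2(s+2)}{2s}+\frac{\|u\|_1}s-\one^Tu+\frac12u^THu,
\]
with equality when the top block of $V$ is zero. If $\alpha\ge k$, a small multiple of the vector $u\ge0$ above gives $\varphi(V)<\nu$.

Now let $\alpha<k$, and write $u=u_+-u_-$ for the positive and negative parts. Note that
\[
\|u\|_1/s-\one^Tu=2\|u_-\|_1-(1-1/s)\|u\|_1 .
\]
If $\|u\|\le1$, then $2\|u_-\|_1+\frac12u^THu\ge\frac\gamma2\|u\|^2$. Since $\nu\gamma\ge p$, it follows that
\[
\varphi(V)-\nu\ge\frac\nu2(s-1)^2-\sqrt p\,\|u\|(s-1)+\frac\gamma2\|u\|^2\ge0 .
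\]
If $\|u\|\ge1$, then $s-1\ge0.4\|u\|$, and $\varphi(V)-\nu\ge(0.08\nu-\sqrt p-\frac12)\|u\|^2\ge0$. Thus $\min\varphi<\varphi(0)$ if and only if $\alpha\ge k$.
\end{proof}

\section{Conclusion}\label{sec:con}

The two proximal subproblems on the Stiefel manifold are closer in difficulty than their use in practice suggests. For the $\ell_1$ norm, the tangent subproblem already contains general linear programming at nearly the same input size. With the polar retraction and $\lambda\ge\theta L_h$ for a fixed $\theta>1$, the retracted subproblem costs only logarithmically many tangent subproblems. Its real difficulty begins below $\lambda=L_h$, and no retraction satisfying Assumption \ref{ass:R} can lower this threshold unless $\mathrm P=\mathrm{NP}$.

These are worst-case results, and we report no numerical experiments. It remains to identify conditions on $X$ that explain the fast solution of \eqref{eq:T} on typical data. Theorem \ref{thm:np} also leaves the scalar-metric cases $r\le3$ undecided.

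\end{document}
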